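# When marginalizing over incomplete auxiliaries dominates MAR weighting: a complete graphical characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur et al. (2026) compared two functionals for $E[Y\mid X]$ under missingness not at random (MNAR). The first, $\mu_{\rm MAR}$, weights complete cases as if data were missing at random. The second, $\mu_{\rm MIA}$, marginalizes over incomplete auxiliary variables. They showed that $\mu_{\rm MIA}$ dominates if $Y$ is the only incomplete analysis variable or if no auxiliary is complete, after excluding perfect cancellations and certain edge cases.

We drop both the restriction to these two cases and the exclusions. For any choice of incomplete variables and any finite-valued missing-data graph, with latent variables allowed, we give necessary and sufficient conditions for each functional to be correct. When its conditions fail, a functional is incorrect outside a Lebesgue-null set. This determines exactly the graphs in which domination fails.

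Apart from one case in which the functionals coincide, two consequences follow. First, whichever variables are incomplete, $\mu_{\rm MIA}$ dominates almost everywhere over the MNAR distributions in which some variable is associated with its own missingness given the complete variables. Second, it does so over all MNAR distributions if and only if exactly one analysis variable is incomplete. We also treat bounded continuous variables and the likelihood version of the MAR functional.

## 1. Introduction

Analysts who doubt that their data are missing at random (MAR) often add auxiliary variables and then apply a MAR method. If the auxiliaries are themselves incomplete, the enlarged data are usually still MNAR. The mechanism is seldom known, so it is useful to know when one functional is correct for every mechanism under which another is.

Mathur et al. [1] answered this question in two cases. Their Theorem 5 states that $\mu_{\rm MIA}$ dominates the inverse-probability weighting functional $\mu_{\rm MAR}$ over MNAR distributions if the outcome is the only incomplete analysis variable, or if every auxiliary is incomplete. They suggest that neither functional dominates otherwise. Their theorem assumes that dependences never cancel in sums. It also sets aside the distributions in which the error in the weights depends on $Y$ but is conditionally uncorrelated with $Y$. The size of these excluded sets was left open.

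We make three contributions. First, we characterize the graphs in which $\mu_{\rm MAR}$ is correct, with no assumption on cancellations. Second, we do the same for $\mu_{\rm MIA}$, for which only sufficient conditions were available. Third, we prove a domination theorem that applies whichever variables are incomplete and lists its exceptions exactly. Some of the cases excluded in [1] turn out to fill entire graphical models, so they cannot be dismissed as knife-edge.

Section 2 gives the setting, Section 3 the results, and Section 4 examples. Section 5 discusses related work and limitations. Proofs are in the Supplement.

## 2. Preliminaries

### 2.1. Notation

The analysis variables are $V=X\cup\{Y\}$, the auxiliary variables are $W$, and $L=V\cup W$. The estimand is $\mu(x)=E[Y\mid X=x]$. Superscripts $+$ and $-$ select the complete and incomplete members of a set. We abbreviate $C=L^+$ and $I=L^-\ne\emptyset$. A *design* specifies $X$, $W$, and which variables are incomplete.

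Each $b\in I$ has an indicator $R_b$, equal to 1 when $b$ is observed. For $B\subseteq I$, let $R_B=\{R_b:b\in B\}$. Write $R=R_I$ and $R_{XW}=R_{I\setminus\{Y\}}$. The pattern $\mathbf 1_A$ observes exactly $C\cup A$. We use $\perp$ for d-separation and $\leftrightarrow$ for a latent common parent.

### 2.2. Assumptions on the data-generating model

**Assumption 1 (Missing-data DAG).** The distribution factorizes according to a directed acyclic graph (DAG) $G$ on $L\cup R\cup U$, where $U$ is latent. Every child of an indicator is an indicator [3, 4].

**Assumption 2 (Finite positive model).** Each node has finitely many values, at least two. All conditional probability tables are strictly positive.

The tables form a parameter $\theta$ in an open convex set $\Theta_G$. "Almost every" refers to Lebesgue measure on $\Theta_G$. Let $G^\flat$ be $G$ without its edges between indicators.

### 2.3. The two functionals

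The true response model, its MAR counterpart [2], and their ratio are

$$\pi=p(R=1\mid L),\qquad D=1-\sum_{A\subsetneq I}p(R=\mathbf 1_A\mid C,A),\qquad \Omega=\pi/D.$$

As in [1], let

$$\mu_{\rm MAR}(x)=\frac{E[\Omega Y\mid x]}{E[\Omega\mid x]},\qquad
\mu_{\rm MIA}(x)=E\big[E[Y\mid X,W,R=1]\mid x,R_{XW}=1\big].$$

A functional is *correct* if it equals $\mu$. The functional $\mu_{\rm MAR}$ is defined on the nonempty open set of $\theta$ for which $D>0$, and it counts as incorrect elsewhere. Where defined, it is correct at $x$ exactly when $\mathrm{Cov}(\Omega,Y\mid x)=0$. If $I=\{Y\}$, the two functionals coincide.

## 3. Main results

### 3.1. Necessary and sufficient conditions for $\mu_{\rm MAR}$

Many summands of $D$ cancel. The first step is to identify what remains.

**Definition 1 (Critical pairs).** Let $A\subseteq B\subseteq I$ with $B\neq\emptyset$. The pair $(A,B)$ is *critical* if

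$$b\not\perp R_B\mid (C\cup A)\setminus\{b\}\quad\text{for every }b\in B.$$

In that case $B$ is *anchored*. The *terms* of $G$ are the critical pairs other than $(I,I)$, together with $(I,I)$ if it is not critical.

For $K\subseteq L$, define the *boundary* $\partial_B(K)=\{Z\in K:Z\not\perp R_B\mid K\setminus\{Z\}\}$. Let

$$H=\bigcup_{\text{terms }(A,B)}\partial_B(C\cup A).$$

**Proposition 1.** We have $D=\pi-\Delta$, where

$$\Delta=\sum_{(A,B)\text{ critical}}(-1)^{|B\setminus A|}\,p(R_B=1\mid C,A).$$

Two values of $L$ give the same function $\theta\mapsto D$ if and only if they agree on $H$.

A second kind of cancellation occurs when $\pi$ and $D$ share a factor.

**Definition 2 (Reduced graph).** Suppose $G$ has an anchored set. A nonempty $F\subseteq I$ is *removable* if:

- **(R1)** $R_F\perp I\cup R_{I\setminus F}\mid C$ in $G^\flat$; and
- **(R2)** for every anchored $B$, the set $R_B$ contains $R_F$ and every indicator that is a parent of a member of $R_F$.

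Fix a maximal removable set $F$, taking $F=\emptyset$ if there is none. The *reduced graph* $G^\circ$ is obtained by deleting $R_F$ and treating $F$ as complete. A superscript $\circ$ marks quantities computed in $G^\circ$.

**Theorem 1.** Consider the conditions:

- **(G1)** $G$ has no anchored set.
- **(G2)** $G$ has exactly two critical pairs, $(I,I)$ and $(A,I)$, and $V^-\subseteq A$.
- **(G3)** $G$ has an anchored set, $Y\notin H^\circ$, and $Y\perp (H^\circ\setminus X)\cup R^\circ\mid X$ in $G^\circ$.

If one of them holds, then $\mu_{\rm MAR}$ is correct wherever it is defined. If none holds, then for almost every $\theta$ it is incorrect at every $x$.

Under (G1) the weights are the true weights. Under (G2) they are wrong but preserve the distribution of $V$. Under (G3), once the common factor is cancelled, the weighted complete-case indicator is independent of $Y$ given $X$.

### 3.2. Necessary and sufficient conditions for $\mu_{\rm MIA}$

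**Theorem 2.** Consider the conditions:

- **(M1)** $Y\perp R_{XW}\mid X$.
- **(M2)** $Y$ is complete, or $Y\perp R_Y\mid X\cup W\cup R_{XW}$.

If both hold, then $\mu_{\rm MIA}$ is correct for every $\theta$. Otherwise, for almost every $\theta$ it is incorrect at every $x$.

### 3.3. Domination in arbitrary designs

If any distribution in the model is MNAR with respect to $V\cup W^+$, then $V^-\not\perp R_{V^-}\mid C$. Our main result needs no other premise.

**Theorem 3.** Fix any design and suppose $V^-\not\perp R_{V^-}\mid C$. Consider the exceptions:

- **(E1)** (G1) holds, and (M1) or (M2) fails.
- **(E2)** (G3) holds, and $Y\not\perp R_F\mid X$ in $G^\flat$.

If neither occurs, then for almost every $\theta$, correctness of $\mu_{\rm MAR}$ implies correctness of $\mu_{\rm MIA}$. If either occurs, then $\mu_{\rm MAR}$ is correct wherever defined and $\mu_{\rm MIA}$ is incorrect almost everywhere.

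The theorem yields conclusions that do not require knowing $G$. We say that $\mu_{\rm MIA}$ *dominates a functional $\nu$ almost everywhere* over a class $\mathcal P$ if two conditions hold:

1. For every $G$, the distributions in $\mathcal P$ with $\nu$ correct and $\mu_{\rm MIA}$ incorrect form a null subset of $\Theta_G$.
2. For some $G$, those with $\mu_{\rm MIA}$ correct and $\nu$ defined but incorrect have positive measure.

Let $\mathcal P_{\rm MNAR}$ contain the distributions that are MNAR with respect to $V\cup W^+$. Let $\mathcal P_{\rm own}$ be its subclass in which some $b\in I$ is dependent on $R_b$ given $C$. This dependence may run through other incomplete variables, as in $Y\leftarrow W\to R_Y$.

**Corollary 1.** Fix any design with $V^-\neq\emptyset$ and $I\ne\{Y\}$.

1. $\mu_{\rm MIA}$ dominates $\mu_{\rm MAR}$ almost everywhere over $\mathcal P_{\rm own}$.
2. It does so over $\mathcal P_{\rm MNAR}$ if and only if $|V^-|=1$.
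3. If $Y$ is incomplete and $Y\not\perp R_Y\mid C$, then $\mu_{\rm MAR}$ is incorrect almost everywhere.

Under Assumptions 1 and 2, these results contain Theorem 5 of [1] up to null sets. When $V^-=\{Y\}$, neither exception can occur. When $W=W^-$, both are among the cases excluded there:

- Under (E1), $\Omega=1$ despite MNAR, which the no-cancellation assumption of [1] forbids.
- Under (E2), (R1) and $C\subseteq V$ force $Y\in\partial_I(L)$, so $\pi$ depends on $Y$ for almost every $\theta$. Either this dependence cancels in $\Omega$, or the distribution is an edge case in the sense of [1].

### 3.4. Continuous variables and the likelihood functional

Let some nodes of $L\cup U$ range over compact intervals. Take as parameters the conditional densities that are bounded away from zero and are uniform limits of step functions on rectangular grids. These include all positive continuous densities. Use the supremum norm, and regard $\mu_{\rm MAR}$ as defined when $\inf D>0$.

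**Proposition 2.** Theorems 1–3 hold in this model, with "almost every" read as "outside a nowhere dense set" and with "at every $x$" omitted.

Under MNAR, the probabilities defining $D$ need not be identified, and $\mu_{\rm MAR}$ can differ from the limit of a likelihood analysis. Let $q$ maximize

$$\sum_{A\subseteq I}E\big[1\{R=\mathbf 1_A\}\log q(C,A)\big]$$

over distributions of $L$, and let $\mu_{\rm ML}(x)=E_q[Y\mid x]$. This $q$ is the distribution of $L$ in the MAR explanation of the observed data [5, 6].

**Proposition 3.** Under Assumptions 1 and 2, fix a design with $V^-\ne\emptyset$ and $I\neq\{Y\}$. Then $\mu_{\rm MIA}$ dominates $\mu_{\rm ML}$ almost everywhere over $\mathcal P_{\rm MNAR}$ if and only if $V^-=\{Y\}$ or $|I|=1$.

## 4. Examples

Indicators not shown are isolated, with $t_b=p(R_b=1)$. In each example, almost every distribution lies in $\mathcal P_{\rm MNAR}$.

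**Example 1 (Edge cases can fill a model).** Take $Y\to W\leftrightarrow X\leftrightarrow R_X$, with only $Y$ complete. Then

$$\Omega=\frac{t_W\,p(R_X=1\mid Y,W,X)}{p(R_X=1)-(1-t_W)\,p(R_X=1\mid X)}.$$

This depends on $Y$ for almost every $\theta$, yet (G3) holds with $H^\circ=\{X\}$. Almost every distribution with positive weights is therefore an edge case excluded in [1]. Theorem 3 covers this model, and $\mu_{\rm MIA}$ is correct throughout it.

**Example 2 (Exception E1).** Take $X\to W\to Y\to R_X$, with only $W$ complete. No set is anchored, so $\mu_{\rm MAR}$ is correct, while (M1) fails. The same holds if $W$ and its edges are deleted.

**Example 3 (Exception E2).** Take $X_1\to X_2\leftrightarrow R_{X_1}$ and $Y\to R_{X_2}$, with only $Y$ complete. The only anchored set is $\{X_1,X_2\}$, and $F=\{X_2\}$. The factor $p(R_{X_2}=1\mid Y)$ cancels, leaving

$$\Omega=p(R_{X_1}=1\mid X_1,X_2)\big/p(R_{X_1}=1\mid X_2).$$

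Thus $\mu_{\rm MAR}$ is correct although its weights are wrong. Again (M1) fails.

## 5. Discussion

### 5.1. Summary and implications

The advantage of $\mu_{\rm MIA}$ over $\mu_{\rm MAR}$ extends well beyond the two designs of [1]. With one incomplete analysis variable, whether outcome or predictor, it holds for any mixture of complete and incomplete auxiliaries. In every other design, one association between a variable and its own missingness suffices. The proofs also show that within $\mathcal P_{\rm own}$, apart from null sets, MAR weighting is correct only when unweighted complete-case analysis is already correct.

### 5.2. Connections to previous literature

The two functionals, the covariance criterion, and the domination question come from [1]. Conditions (G1) and (G3) are graphical relatives of the sufficient conditions (C1-WCC) and (C2-WCC) given there. Mathur et al. [6] study recovery of the joint distribution, again barring cancellations.

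The identity $\Delta=0$ is a normalization condition due to Kano, developed as completion-invariant missingness by Morikawa et al. [7]. Condition (G1) says that it holds throughout a model. Most of our work concerns the remaining graphs. Theorem 2 is analogous to completeness results for covariate adjustment [8, 9].

Several tools are borrowed. Parity constructions and the polynomial argument for null sets come from completeness proofs for d-separation [10, 11]. The product in Lemma S2 is the c-component factorization [12]. Topological genericity for Bayesian networks is studied in [13].

### 5.3. Limitations

We assume that indicators do not affect substantive variables, whereas [1] permits such edges. Positivity excludes deterministic dropout, and Proposition 2 does not cover unbounded variables. Applying Theorem 1 directly involves up to $3^{|I|}$ pairs. Finally, Theorem 3 concerns $\mu_{\rm MAR}$ as defined in [1]. By Proposition 3, the likelihood functional is dominated in fewer designs.

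---

# Supplement

## S1. Theoretical preliminaries

Write $\theta=(\eta,\rho)$, where $\rho_b$ is the table $p(R_b=1\mid\text{parents})$. Let $\mathbb K=\mathbb R(\eta)$ be the field of rational functions of the other tables. At a fixed value of $L$, the quantities $\pi$, $D$ and $\Delta$ belong to $\mathbb K[\rho]$ and have degree at most one in each table $\rho_b$. If each $\rho_b$ is a constant $t_b$, then $\pi=D=\prod_bt_b$.

We write $\equiv$ for an identity in $\theta$. A *subgraph* keeps all nodes and some edges. Identities for $G$ also hold for its subgraphs.

### S1.1. Directed acyclic graphs

Ancestor sets $\mathrm{An}(\cdot)$ include their arguments. Let $G(K;T)$ be the restriction of $G$ to $\mathrm{An}(K\cup T)$, with edges out of $K$ deleted. Two nodes are *joined* if they lie in the same connected component. We use three standard facts.

- **(F1)** $S\perp T\mid K$ if and only if no member of $S$ is joined to a member of $T$ in $G(K;S\cup T)$ [14, Chapter 4].
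- **(F2)** d-separation satisfies decomposition, weak union, contraction, intersection, and composition [15, Chapter 3].
- **(F3)** If two nodes are d-connected given $K$, then $G$ contains a *connector* between them [10, 11]. This is a path with no noncollider in $K$, together with a directed *tail*, possibly of length zero, from each collider. Each tail meets $K$ exactly at its last node. The tails are disjoint and meet the path only at their own colliders.

Let $Z\in L$ and $K\subseteq L$. Once a path from $Z$ that is open given $K$ reaches an indicator, it continues as a directed path of indicators. Hence $Z\perp R\mid K$ holds in $G$ if and only if it holds in $G^\flat$.

**Lemma S1 (Boundaries and anchored sets).** Let $\emptyset\ne B\subseteq I$.

1. The boundary $Q=\partial_B(K)$ is the smallest subset of $K$ with $R_B\perp K\setminus Q\mid Q$. Moreover, $\partial_B(K')=Q$ if and only if $Q\subseteq K'\subseteq Q\cup\{Z\in L\setminus Q:Z\perp R_B\mid Q\}$.
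2. $B$ is anchored if and only if each member of $B$ is joined to $R_B$ in $G_B:=G(C;B\cup R_B)$.

*Proof.* (1) The set $Q$ separates by intersection, and every separating subset contains $Q$ by weak union. The stated inclusions are necessary by decomposition. If they hold, composition gives $Q':=\partial_B(K')\subseteq Q$. Contraction then gives $R_B\perp K\setminus Q'\mid Q'$, so $Q'=Q$.

(2) Each graph $G((C\cup A)\setminus\{b\};\{b\}\cup R_B)$ is contained in $G_B$, which proves necessity. Conversely, let $A$ consist of the members of $B$ without children in $G_B$. Every node of $G_B$ is then an ancestor of $C\cup A\cup R_B$, so each of these graphs equals $G_B$. Hence $(A,B)$ is critical. ∎

By part 2, unions of anchored sets are anchored. The largest anchored set $B$ contains every incomplete variable that is joined to $R_B$ in $G_B$ or is d-connected to $R_B$ given $C$.

**Cells.** Call $C\cup B\cup R_B$ the *terminals* of $G_B$. Choose one outgoing edge of $G_B$ at each other node. Following chosen edges leads to a terminal, so the nodes are partitioned into trees called *cells*, one for each terminal. Two cells are adjacent if an edge of $G_B$ joins them.

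A forest of cells determines a subgraph of $G$: keep the chosen edges within its cells, and one edge for each of its adjacencies. In this subgraph, each node of these cells is still an ancestor of its terminal.

### S1.2. The sign model

Take a connector between $Y$ and a node $T$ given $K$. Split the values of each node into two nonempty classes with signs $\pm1$. The positive class is the largest value for $Y$, and the value 1 for an indicator.

Deleting the colliders cuts the path into segments $0,\dots,n$, numbered from $Y$ to $T$. Each segment has one source. Give the sources independent signs $s_0,\dots,s_n$, with $E[s_0]=1/2$ and the others uniform. Each segment copies its source. The $i$th collider and its tail carry $s_{i-1}s_i$. Values are drawn independently and uniformly within their classes. Off the connector, indicators equal 1 and other nodes are independent and uniform.

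This distribution is a limit of points of $\Theta_G$, and it has three properties:

- The collider signs are independent, uniform, and independent of $s_0$. Thus $Y$ is independent of $K$.
- Their product $\sigma=s_0s_n$ is a function of $K$.
- Given any other nodes, the mean of $Y$ is a fixed, strictly increasing affine function of the mean of $s_0$.

## S2. Proofs of theoretical results

### S2.1. Proposition 1: Expansion of the response model

**Lemma S2 (Irreducible factors).** For a set of nodes $K$ with value $k$, we have $p(k)=\prod_\Gamma M_\Gamma$, where $\Gamma$ ranges over the components of $G(K;\emptyset)$. Each $M_\Gamma$ is an irreducible polynomial involving exactly the tables of the nodes in $\Gamma$.

*Proof.* Let $M_\Gamma$ be the product of these tables, summed over the values of $\Gamma\setminus K$. The factorization follows. Since $M_\Gamma$ has degree at most one in each table, no table occurs in two of its irreducible factors. If $\Gamma$ is a single node, then $M_\Gamma$ is affine and nonconstant.

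Otherwise, take any edge $u\to v$ of the component. Let $u$ take a marked value with probability $\alpha$. Let $v$ take a marked value with probability $\gamma$ if $u$ does, and $\gamma'$ if not. Copy the latter event along a directed path, possibly of length zero, to a member of $K$, so that this member takes its value in $k$ exactly on that event. Make all other tables uniform.

Then $M_\Gamma$ is proportional to $\alpha\gamma+(1-\alpha)\gamma'$. This is not a function of $\alpha$ times a function of $(\gamma,\gamma')$. So the tables of $u$ and $v$ occur in a common irreducible factor. Connectedness completes the proof. ∎

For $B\subseteq I$, let $\bar B$ index the indicators in $\mathrm{An}(R_B)$, and let $P$ be their non-indicator parents. For a value $z$ of $P$, substitute $\rho_j=0$ for $j\notin\bar B$, and

$$\rho_j=t_j\,1\{\text{non-indicator parents agree with }z\}\prod_{i\notin B:\;R_i\to R_j}(1-R_i)\quad\text{for }j\in\bar B. \tag{1}$$

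Let $\Lambda_{B,z}$ make this substitution and extract the coefficient of $\prod_{j\in\bar B}t_j$.

**Lemma S3 (Separating sets of indicators).** We have

$$\Lambda_{B,z}\,p(R_{B'}=1\mid L,U)=\pm1\{B'=B\}\,1\{P=z\}.$$

Consequently, if $\sum_B\lambda_B[p(R_B=1\mid L,U)]\equiv0$ for linear functionals $\lambda_B$ that do not involve $\rho$, then every summand vanishes identically.

*Proof.* Write $p(R=r\mid L,U)=\prod_j\{1-r_j+(2r_j-1)\rho_j\}$. Every indicator in $R_{\bar B\setminus B}$ has a child in $R_{\bar B}$. The coefficient at $r=\mathbf 1_A$ is therefore $(-1)^{|\bar B\setminus A|}1\{A\subseteq B\}1\{P=z\}$. Summing over $A\supseteq B'$ gives the formula.

Applying $\Lambda_{B,z}$ to the assumed relation gives $\lambda_B[1\{P=z\}]\equiv0$ for every $z$. This suffices because $p(R_B=1\mid L,U)$ is a function of $P$. ∎

**Lemma S4 (Linear independence).** The functions $\theta\mapsto p(R_B=1\mid Q=q)$ are linearly independent over $\mathbb R$. Here $\emptyset\neq B\subseteq I$, the set $Q\subseteq L$ satisfies $\partial_B(Q)=Q$, and $q$ is a value of $Q$.

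*Proof.* By Lemma S3, it suffices to consider a nontrivial relation with one fixed $B$. Among its functions with nonzero coefficients, choose $\Phi=p(R_B=1\mid Q=q)$ with $Q$ maximal.

Let $\Gamma$ be the union of the components of $G(Q;R_B)$ that meet $R_B$. For each node $v$, let $k_v$ denote the entries of its table that are compatible with $q$. Then $\Phi$ is a function of $(k_v)_{v\in\Gamma}$. By (F1) and $\partial_B(Q)=Q$, each $Z\in Q$ lies in $\Gamma$ or has a child there. Let $v(Z)\in\Gamma$ be $Z$ or such a child.

**Step 1: Making $q$ rare.** For every $Z\in Q$, multiply the entries $p(Z=q_Z\mid\cdot)$ by $\epsilon$, and spread the remaining mass equally over the other values. This leaves $\Phi$ unchanged.

Consider another function in the relation, with conditioning event $Q'=q'$. By maximality, there is a $Z\in Q$ that this event does not set to $q_Z$. Cancel the powers of $\epsilon$ forced by $q'$ and let $\epsilon\to0$. The limiting denominator is positive, and only configurations with $Z\ne q_Z$ survive. The limit therefore does not involve $k_{v(Z)}$.

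Thus $\Phi$ is a sum of functions, each free of some $k_v$ with $v\in\Gamma$. Its mixed difference in all the blocks $k_v$, $v\in\Gamma$, must vanish identically.

**Step 2: The mixed difference is nonzero.** Partition $\Gamma$ into $\Gamma_0=\Gamma\setminus\mathrm{An}(Q)$ and components $\Gamma_1,\dots,\Gamma_s$ of $G(Q;\emptyset)$. Mark one value of each node, using the value 1 for indicators. Let $v\in\Gamma_0$ take its marked value with probability $t_v$ if all its parents outside $Q$ do, and with probability zero otherwise. Every node of $\Gamma_0$ has a directed path to $R_B$ within $\Gamma_0$, so

$$\Phi=\prod_{v\in\Gamma_0}t_v\prod_{i=1}^s\frac{N_i}{M_{\Gamma_i}}.$$

Here $N_i/M_{\Gamma_i}$ is the probability, given $q$, that all parents of $\Gamma_0$ in $\Gamma_i\setminus Q$ take their marked values. There is at least one such parent, so the ratio is nonconstant. Comparing degrees in each table shows that $M_{\Gamma_i}$ does not divide $N_i$.

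Take the mixed difference of this ratio between variable tables and fixed positive tables. Every summand except the ratio itself has a denominator free of some table of $\Gamma_i$. By Lemma S2, the pole along $M_{\Gamma_i}=0$ cannot cancel. The factors of $\Phi$ involve disjoint blocks, so its mixed difference is a product of nonzero functions. This contradicts Step 1. ∎

*Proof of Proposition 1.* Put

$$T_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}p(R_B=1\mid C,A).$$

Inclusion–exclusion gives $\sum_Ap(R=\mathbf 1_A\mid C,A)=1+\sum_{B\neq\emptyset}T_B$. Hence $D=\pi-\sum_{B\ne\emptyset}T_B$.

Within $T_B$, group the sets $A$ by their boundary $\partial_B(C\cup A)$. The probabilities within a group are equal. By Lemma S1, each group is an interval of sets, so its signs sum to zero unless it is a singleton. Adding or removing $b$ preserves the boundary exactly when $b\perp R_B\mid(C\cup A)\setminus\{b\}$. The singleton groups are therefore the critical pairs, which proves the expansion.

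It follows that $D$ is a signed sum over the terms of $G$. Distinct terms with the same $B$ have distinct boundaries. The claim about $H$ now follows from Lemma S4. ∎

We record two consequences. Both use Lemma S4, the fact that a critical pair is alone in its group, and the fact that $T_B=0$ at $\rho=1$.

- **(P1)** At each value of $L$, $T_B\not\equiv0$ if and only if $B$ is anchored. An anchored set occurs in at least two critical pairs.
- **(P2)** For $A\ne I$, the critical pairs are exactly $(I,I)$ and $(A,I)$ if and only if $\Delta\equiv\pi-p(R=1\mid C,A)\not\equiv0$.

### S2.2. Theorem 1: Conditions for $\mu_{\rm MAR}$

**Lemma S5 (Removable sets cancel).** If $F$ is any removable set, then $\pi=\kappa\pi^\circ$ and $D=\kappa D^\circ$, where $\circ$ refers to the removal of $F$. The factor $\kappa$ involves no indicator tables other than $\rho_F$. In particular, $\Omega=\Omega^\circ$ and $\Delta^\circ\not\equiv0$.

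*Proof.* Let $B$ be anchored or equal to $I$. By (R2),

$$p(R_B=1\mid L,U)=\Big(\prod_{j\in F}\rho_j\Big)\cdot p(R_B=1\mid L,U)\big|_{\rho_F=1},$$

where each $\rho_j$ is read with its indicator parents equal to 1. By (R1) and (F1), given $C$, the first factor is independent of $I$ and the second factor jointly. Let $\kappa$ be its mean given $C$. Then $\pi$, and each summand of $\Delta$, equals $\kappa$ times its value at $\rho_F=1$. Setting $\rho_F=1$ gives the model of $G^\circ$. ∎

The converse is the main step.

**Lemma S6 (Factorizations come from removable sets).** Suppose $G$ has an anchored set. Suppose that at some value of $L$ we have $D=f(\rho_J)\,g(\rho_{J'})$ over $\mathbb K$, where $J$ and $J'$ are nonempty and partition $I$. Then $J$ or $J'$ is removable.

*Proof.* Call $J$ and $J'$ the two *sides*.

**Step 1: Deleting edges between the sides.** Normalize so that $f=D|_{\rho_{J'}=1}$ and $g=D|_{\rho_J=1}$. Then $D$ involves no table row in which an indicator parent from the opposite side equals 0. The same is true of $\pi$, and hence of $\Delta$.

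These three functions are therefore those of the graph $G'$ obtained by deleting edges between $R_J$ and $R_{J'}$. In particular, $G'$ has an anchored set. Steps 1–4 take place in $G'$ and its subgraphs, in all of which $D=fg$.

Write $D=\sum_BD_B$, with $D_\emptyset=0$, $D_I=\pi-T_I$, and $D_B=-T_B$ otherwise. For $S\subseteq J$, let $f_S$ be the sum of $D_B|_{\rho_{J'}=1}$ over the sets $B$ with $B\cap J=S$. Define $g_S$ symmetrically. In $G'$, the probability $p(R_B=1\mid L,U)$ factors across the sides. Applying Lemma S3 to each side in turn gives

$$D_B=f_{B\cap J}\,g_{B\cap J'}. \tag{2}$$

At $\rho=1$, we have $f_S=1\{S=J\}$ and $g_S=1\{S=J'\}$.

**Step 2: Three constraints on subgraphs.** In any subgraph, call an anchored set $B$ *split* if no component of $G_B$ meets both $R_{B\cap J}$ and $R_{B\cap J'}$. Let $B_1$ and $B_2$ be the members of $B$ joined to these two sets, respectively. We claim:

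- **(a)** If $B\ne I$ is split, then $B_2=\emptyset$ if and only if $B\supseteq J'$. The symmetric statement holds for $B_1$ and $J$.
- **(b)** If $B=I$ is split, then $B_1$ or $B_2$ is empty.
- **(c)** If no edge touches $I$, then $R_J\perp R_{J'}\mid C$.

For split $B$, (F1) gives $T_B=\tau_1(\rho_J)\tau_2(\rho_{J'})$, where

$$\tau_1=\sum_{A\subseteq B_1}(-1)^{|B_1\setminus A|}p(R_{B\cap J}=1\mid C,A)$$

and $\tau_2$ is defined symmetrically. Both are nonzero by (P1), and $\tau_i=1\{B_i=\emptyset\}$ at $\rho=1$. If $B\neq I$, then (2) makes $\tau_2$ a nonzero multiple of $g_{B\cap J'}$. Evaluating at $\rho=1$ proves (a).

If $B=I$, then $\pi=\pi_1\pi_2$ factors in the same way, and $D_I=\pi_1\pi_2-\tau_1\tau_2$. When $B_i\ne\emptyset$, evaluation at $\rho=1$ shows that $\pi_i$ and $\tau_i$ are linearly independent over $\mathbb K$. If this held for both $i$, then $D_I$ would have tensor rank two, contrary to (2). This proves (b).

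In case (c), the identity $D=fg$ reads

$$p(R=1,c)\,p(c)=p(R_J=1,c)\,p(R_{J'}=1,c).$$

If the separation failed, take a shortest path from $R_J$ to $R_{J'}$ in $G(C;R)$. It has no interior indicator and is not a single edge, so it lies in $G(C\cup R;\emptyset)$. By Lemma S2, the left side of the identity has an irreducible factor involving both $\rho_J$ and $\rho_{J'}$. The right side has none. This proves (c).

**Step 3: The largest anchored set is split.** Let $B$ be the largest anchored set of $G'$. It contains a side. Otherwise (2) would give $D_{B\cup J'}=f_{B\cap J}\,g_{J'}\ne0$ with $B\cup J'\ne I$, making the larger set $B\cup J'$ anchored. Name the sides so that $B\supseteq J'$.

Suppose $B$ is not split. In the cell graph of $G'_B$, merge the cells of $R_{B\cap J}$ into a vertex $\mathbf j$, and those of $R_{J'}$ into a vertex $\mathbf j'$. These two vertices and the cells of $B$ lie in one component. Take a minimal tree containing them all, and let $\gamma$ be its path from $\mathbf j$ to $\mathbf j'$.

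By maximality of $B$, the only incomplete variables in the cells of this tree are terminals. Hence $\gamma$ contains a member of $B$, since otherwise the subgraph determined by $\gamma$ would violate (c).

Deleting any edge of $\gamma$ from the tree yields a subgraph in which $B$ is anchored and split. If $B\neq I$, delete the edge at $\mathbf j$. Then $B_2\neq\emptyset$, contrary to (a).

If $B=I$, then (b) shows that $\gamma$ contains exactly one member of $I$. Since $|I|\ge2$, the tree has a leaf $m\in I$ off $\gamma$. The sides are now symmetric, so assume $m\in J'$. Delete the edge of $\gamma$ at $\mathbf j'$. Then $B_1\ne\emptyset$, and so $B_2=\emptyset$ by (b).

Every member of $I\setminus\{m\}$ now reaches $\mathbf j$ without using the cell of $m$. Thus $I\setminus\{m\}$ is anchored and split, with empty second part. It does not contain $J'$, which contradicts (a).

**Step 4: Verifying (R1).** By (a), or by (b) after renaming the sides, we have $B\supseteq J'$ and $B_2=\emptyset$. Thus $R_{J'}\perp B\mid C$, and maximality of $B$ gives $R_{J'}\perp I\mid C$.

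Consider a connector between $R_{J'}$ and $R_J$ given $C$. Each of its nodes outside $C$ is d-connected to its $R_{J'}$ end, so it contains no member of $I$. By (c), no such connector exists. Therefore $R_{J'}\perp I\cup R_J\mid C$ in $G'$, which implies (R1) for $J'$.

**Step 5: Verifying (R2).** This separation gives $g=\pi|_{\rho_J=1}$ and $\pi=g\cdot\pi|_{\rho_{J'}=1}$. So $g$ divides $\Delta$. Also, $g$ is a conditional mean of $\prod_{j\in J'}\rho_j$, with all indicator parents set to 1.

Now let $B$ be any anchored set of $G$. By (P1) and Lemma S3, $\Lambda_{B,z}\Delta\ne0$ for some $z$. Hence $g$ does not vanish under substitution (1). This forces $J'\subseteq\bar B$ and places every indicator parent of $R_{J'}$ in $R_B$.

Suppose some $j\in J'$ lies outside $B$. Then $R_j$ has a child $R_i$ with $i\in\bar B$, and $i\in J$ by the preceding paragraph. In (1), $t_i$ occurs only in rows with $R_j=0$. By Step 1, $\Delta$ does not involve these rows, so $\Lambda_{B,z}\Delta=0$. This contradiction proves (R2). ∎

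**Corollary S1.** For the reduced graph, $D^\circ$ is irreducible over $\mathbb K$ at every value of $L$.

*Proof.* In a nontrivial factorization, each table belongs to exactly one factor. Lemma S6 would then give a removable set $F'$ of $G^\circ$. Two applications of Lemma S5 factor $D$ across $F\cup F'$ and its complement, and show that $\Delta|_{\rho_{F\cup F'}=1}\not\equiv0$. The complement therefore violates (R1). By Lemma S6, $F\cup F'$ is removable in $G$, contrary to maximality. ∎

*Proof of Theorem 1.*

**Sufficiency.** Under (G1), $\Omega=1$. Under (G2), (P2) gives $D=p(R=1\mid C,A)$, so $E[\Omega\mid C,A]=1$, and $V\subseteq C\cup A$. Under (G3), $D^\circ$ is a function of $H^\circ$, and

$$\mathrm{Cov}(\Omega,Y\mid X)=E^\circ\big[(Y-\mu(X))\,1\{R^\circ=1\}/D^\circ\mid X\big]=0.$$

**Necessity.** Suppose (G1) fails, and fix $x$. The covariance at $x$ is rational in $\theta$. It suffices to show that if it vanishes identically, then (G2) or (G3) holds. We work in $G^\circ$ and omit the superscript until the last paragraph.

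Summing over the values $h$ of $H$ compatible with $x$ gives

$$\sum_h\frac{N_h}{D_h}\equiv0,\qquad N_h=E\big[(Y-\mu(x))\,1\{R=1,H=h,X=x\}\big].$$

The $D_h$ are irreducible by Corollary S1 and distinct by Proposition 1. They all equal 1 at $\rho=1$, so no two are proportional. Unique factorization implies that $D_h$ divides $N_h$. Comparing degrees in each table shows that the quotient lies in $\mathbb K$. Evaluating it at $\rho=1$ gives

$$E[(Y-\mu(x))1\{R=1\}\mid h,x]\equiv E[Y-\mu(x)\mid h,x]\,D_h. \tag{3}$$

We claim that $Y\in H$ or $Y\perp R\mid H\cup X$. If not, take the sign model for a connector from $Y$ to an indicator given $H\cup X$. Since $D_h$ is bounded on $\Theta_G$, the right side of (3) tends to zero as we approach that model. There, $R=1$ is the event $s_0=\sigma$, and $(h,x)$ determines $\sigma$. The left side thus tends to a nonzero multiple of $\sigma-\tfrac12$, a contradiction.

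By the claim, (3) becomes

$$E[Y-\mu(x)\mid h,x]\,\{p(R=1\mid h,x)-D_h\}\equiv0.$$

For each $h$, one of these two rational factors vanishes identically.

*Case 1: The first factor vanishes for every $h$.* Then $Y\notin H$, because $Y$ has at least two values. Each $Z\in H\setminus X$ satisfies $Y\perp Z\mid X$, since otherwise a sign model has $E[Y\mid Z,x]\ne\mu(x)$. Composition and contraction give (G3).

*Case 2: The second factor vanishes for some $h$.* By Lemma S4, the reduced graph has a single term $(A,I)$, with boundary $H=\partial_I(H\cup X)$. Together with the claim, this gives $R\perp V\setminus H\mid H$. Since $\Delta\not\equiv0$, the term is not $(I,I)$, so it is critical. By Lemma S1, adding a member of $V$ to $A$ would preserve its boundary. Hence $V\cap I\subseteq A$.

Returning to $G$, we have $V^-\subseteq F\cup A$. The proof of Lemma S5 gives $D=\kappa D^\circ=p(R=1\mid C,F,A)$. By (P2), (G2) holds. ∎

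### S2.3. Theorem 2: Conditions for $\mu_{\rm MIA}$

*Proof.* Under (M2), $\mu_{\rm MIA}(x)=E[Y\mid x,R_{XW}=1]$. This equals $\mu(x)$ under (M1).

For necessity, fix $x$. The bias is rational in $\theta$, so it suffices to exhibit a nonzero limit of it.

Suppose (M1) fails. Take the sign model for a connector from $Y$ to a member of $R_{XW}$ given $X$. The events $R_{XW}=1$, $R=1$ and $s_n=1$ coincide. As we approach this model, $\mu_{\rm MIA}(x)$ tends to $E[Y\mid x,s_n=1]$. Values of $W$ with vanishing weight do not contribute, because $Y$ is bounded. Now $E[s_0\mid x,s_n=1]=\pm1$, whereas $E[s_0\mid x]=\tfrac12$, so the limiting bias is nonzero.

Suppose (M2) fails. Take the sign model for a connector from $Y$ to $R_Y$ given $X\cup W\cup R_{XW}$. Every event $\{X=x,W=w,R=1\}$ has positive probability, and $s_0=\sigma$ on it. The MIA functional for $s_0$ is therefore

$$E[\sigma\mid x,R_{XW}=1]\in\{-1,0,1\},$$

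because $\sigma$ is a product of independent uniform signs, some of which the conditioning fixes. This again differs from $\tfrac12$. ∎

### S2.4. Theorem 3 and Corollary 1: Domination

Suppose $I$ is anchored. In the cell graph of $G_I$, choose a forest that covers the cells of $I$ and has exactly one indicator, its root, in each tree. The corresponding subgraph $G^*$ is a forest in which $I$ is anchored. Each $b\in I$ has a unique path to an indicator in $G^*$.

Call $m\in I$ *outermost* if its cell has the greatest depth among members of $I$ in its tree. The paths from the other members of $I$ then avoid the cell of $m$. By (F1), we obtain:

- **(P3)** Suppose that for each $b\in I$, the path from $b$ uses no edge out of $I\setminus\{b\}$. Then for every outermost $m$, the pair $(I\setminus\{m\},I)$ is critical in $G^*$, and hence in $G$.

**Lemma S7.** (G2) implies $V^-\perp R_{V^-}\mid C$.

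*Proof.* We show that $I\perp R_A\mid C$. If not, choose a connector given $C$, with as few edges as possible, between a member of $I$ and an indicator in $\mathrm{An}(R_A)$. It contains only one member $b$ of $I$ and one indicator $R_i$.

When forming the cells of $G_I$, let each latent node of the connector choose an edge of the connector. The cells of $b$ and $R_i$ are then linked through cells of $C$. We can therefore choose $G^*$ with $b$ in the tree of $R_i$.

The identity in (P2) passes to $G^*$, where $\Delta\not\equiv0$. So the critical pairs of $G^*$ are again $(I,I)$ and $(A,I)$. Criticality of $(I,I)$ gives the premise of (P3). Hence every outermost $m$ satisfies $I\setminus\{m\}=A$.

Only one tree can therefore contain members of $I$, and its root is $R_i$. The paths from $A$ to $R_i$ avoid the cell of $m$, and $R_i\in\mathrm{An}(R_A)$. By Lemma S1, $A$ is anchored in $G$, contrary to (G2). ∎

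**Lemma S8.** Under (G3), $Y\notin F$. If $Y$ is also incomplete, then $Y\perp R^\circ\mid X\cup W$ in $G^\circ$.

*Proof.* By (P1), $G^\circ$ has a term $(A,B)$ that is critical. Let $Q$ be its boundary and $F'=F\cap Q$. By Lemma S1, $C\cup F'\cup A$ also has boundary $Q$, and adding or removing any member of $B\cup F'$ changes this boundary. So $(A\cup F',B\cup F')$ is critical in $G$. By (R2), $F'=F$. Hence $F\subseteq H^\circ$, and $Y\notin F$.

Now work in $G^\circ$, omit the superscript, and suppose $Y\in I$ and $Y\not\perp R\mid X\cup W$. Then $Y\in\partial_I(L)\setminus H$. So $(I,I)$ is not a term, which means that it is critical.

Some pair $(I\setminus\{m\},I)$ is also critical. If some $m\in I$ has a child in $G_I$, use that $m$: dropping it from the conditioning set removes no node or edge from the graphs in (F1). If no member of $I$ has a child in $G_I$, use (P3).

This pair is a term, so $I\setminus\{m\}\subseteq H$. It follows that $m=Y$ and $\partial_I(X\cup W)\subseteq H$.

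Take a connector from $Y$ to an indicator given $X\cup W$. Because $Y\perp R\mid X$, some tail ends in $W$. Let $Z$ be the end of the first such tail, counting from $Y$. The part of the connector from $Y$ to $Z$ shows that $Y\not\perp Z\mid X$. The part from $Z$ to the indicator shows that $Z\in\partial_I(X\cup W)\subseteq H$. This contradicts (G3). ∎

*Proof of Theorem 3.* Under either exception, $\mu_{\rm MAR}$ is correct wherever defined, by Theorem 1. Under (E2), Lemma S8 gives $R_F\subseteq R_{XW}$, so (M1) fails. Theorem 2 thus makes $\mu_{\rm MIA}$ incorrect almost everywhere under either exception.

Suppose neither exception occurs. Lemma S7 excludes (G2). If (G1) and (G3) both fail, then $\mu_{\rm MAR}$ is incorrect almost everywhere. If (G1) holds, then so do (M1) and (M2), because (E1) does not occur.

Finally, suppose (G3) holds. In $G^\flat$ we have $Y\perp R^\circ\mid X$, and also $Y\perp R_F\mid X$ because (E2) does not occur. Hence $Y\perp R\mid X$ in $G$, which gives (M1).

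If $Y$ is incomplete, Lemma S8 gives $Y\perp R^\circ\mid X\cup W$ in $G^\flat$. By (R1) and weak union, $Y\perp R_F\mid X\cup W$ there as well. Hence $Y\perp R\mid X\cup W$ in $G$, and weak union gives (M2). Theorem 2 completes the proof. ∎

*Proof of Corollary 1.* Suppose $b\not\perp R_b\mid C$. Then $\{b\}$ is anchored, so (G1) fails. By (R2), a removable set would have to be $\{b\}$, with $R_b$ having no indicator parent. That would contradict (R1), so $F=\emptyset$. Neither exception can occur.

Theorem 3 therefore gives the null-set condition over $\mathcal P_{\rm own}$. When $|V^-|=1$, we have $\mathcal P_{\rm own}=\mathcal P_{\rm MNAR}$.

For part 3, take $b=Y$. The pair $(\{Y\},\{Y\})$ is a term, so $Y\in H$ and (G3) fails. Lemma S7 excludes (G2), and Theorem 1 applies.

We next show strictness. In the following graphs, all nodes not shown are isolated.

- If $V^-=\{Y\}$, take $Y\leftarrow W_1\to R_Y$ with $W_1\in W^-$, and apply part 3.
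- Otherwise take $Y\leftarrow X_1\to R_{X_1}$ with $X_1\in X^-$. The pair $(\emptyset,\{X_1\})$ is a term if $Y$ is complete, and $(\{Y\},\{X_1,Y\})$ is a term if not. Either way $Y\in H$, and (G1)–(G3) fail as before.

Both graphs satisfy (M1) and (M2), and almost all their distributions lie in $\mathcal P_{\rm own}$.

Finally, if $|V^-|\ge2$, choose $X_1\in X^-$ and $Z\in V^-\setminus\{X_1\}$. Take only the edges $Y\to R_{X_1}$ and $Z\to R_{X_1}$, which coincide if $Z=Y$. Almost every distribution lies in $\mathcal P_{\rm MNAR}$. An anchored set would have to contain $X_1$, which is isolated, so (G1) holds. Since (M1) fails, (E1) occurs. ∎

### S2.5. Propositions 2 and 3: Extensions

*Proof of Proposition 2.* On a fixed grid, step densities form a finite model satisfying Assumption 2. Positions within grid cells are uniform and independent of everything else. The estimand and both functionals therefore equal those of the finite model, with $Y$ replaced by the midpoint of its grid cell.

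Step densities are dense in the parameter space. Each bias, viewed as a bounded function of $x$, is continuous on its open domain. If the graphical conditions for a functional hold, its bias vanishes on a dense subset of that domain, and hence throughout. If they fail, Theorem 1 or 2 shows that the open set with nonzero bias is dense in the domain. The rest of the proof of Theorem 3 is purely graphical. ∎

*Proof of Proposition 3.* There are four cases.

**Case 1: $|I|=1$.** The maximizer is $q=p(C)\,p(I\mid C,R=1)=\Omega\,p(L)$. So $\mu_{\rm ML}=\mu_{\rm MAR}$, and Corollary 1 applies.

**Case 2: $|V^-|\ge2$.** In the last graph of the proof of Corollary 1, $\Delta=0$, so $\sum_Ap(R=\mathbf 1_A\mid C,A)=1$. This is the first-order condition for the concave objective at $q=p(L)$. Hence $\mu_{\rm ML}$ is correct, and domination fails.

**Case 3: $V^-=\{X_1\}$ for a predictor $X_1$, and some $W_1$ is incomplete.** Take only the edges $X_1\to R_{X_1}$ and $Y\to R_{W_1}$. The same observed distribution arises under MAR if $X_1$ has distribution $p(X_1\mid R_{X_1}=1)$ and is independent of its indicator. So $\mu_{\rm ML}=E[Y]=\mu$, whereas (M1) fails. Domination again fails.

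**Case 4: $V^-=\{Y\}$.** MNAR requires $Y\not\perp R_Y\mid C$. Because of the complete-case summand, the objective has a negative definite Hessian and tends to $-\infty$ at the boundary. By the implicit function theorem, $q$ is real-analytic on the connected set $\Theta_G$. It thus suffices to exhibit a nonzero limiting bias.

Take the sign model for a connector from $Y$ to $R_Y$ given $C$, but set the indicators off the connector to 0. Only two patterns occur: one observes $C$ alone, and the other observes $Y$ as well, possibly with some auxiliaries. Every maximizer of the limiting objective has $(C,Y)$ margin $p(C)\,p(Y\mid C,R_Y=1)$.

The objective is jointly upper semicontinuous, and it is continuous in $\theta$ at each positive $q$. Hence limit points of maximizers are maximizers, and

$$\mu_{\rm ML}(x)\to E\big[E[Y\mid C,R_Y=1]\mid x\big].$$

For $s_0$, the right side is $E[\sigma\mid x]\in\{-1,0,1\}$, which differs from $\tfrac12$. So $\mu_{\rm ML}$ is incorrect almost everywhere. The graph $Y\leftarrow W_1\to R_Y$ gives strictness. ∎
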